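# The Complexity of Balanced Fairness in Resource Pools: Bottlenecks, Stars and Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The performance of a pool of servers under balanced fairness can be computed by a recursion of Bonald, Comte and Mathieu, which removes the servers one at a time. It is fast on lines and rings and exponential in general. We ask whether another method can do better on a given assignment graph, when the rates are arbitrary integers written in binary.

If exact fractions are required, the answer is no. On every graph, the recursion, applied separately to connected components, is optimal up to a polynomial. If $p$ significant bits are required, the answer can be yes. We give a deterministic algorithm that is polynomial in $p$ and in the input size, at every stable load, on assignment graphs of bounded clique-width. These include trees and cache hierarchies, where the exact answer can be exponentially long. On square grids, the same problem is NP-hard. Together, these results classify all minor-closed families of assignment graphs.

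*Keywords:* Balanced fairness, resource pools, normalizing constant, computational complexity.

## 1 Introduction

In a computer cluster or a content delivery network, a job can typically use only some of the servers, for instance those that store its data. These constraints form an assignment graph between job classes and servers. To dimension the system, an operator must evaluate many choices of service and arrival rates on this graph.

Balanced fairness [6] is a natural model for this task. Its stationary distribution is explicit and insensitive to the job size distribution. With exponential service times, it also describes first-come, first-served systems with redundant requests [11] or parallel processing [3]. The difficulty lies in the normalizing constant.

General formulas involve all subsets of classes [20] or of servers [4]. Adan and Weiss [1] raised the issue of the cost of similar sums for matching rates. Efficient formulas are known for symmetric and poly-symmetric pools [5, 9] and for nested pools [8]; see [10] for a survey. Bonald, Comte and Mathieu [4] derived several of them from a single recursion and added line and ring pools to the list. They noted that their argument breaks down on a grid, and asked for other structures on which the recursion is efficient.

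We ask a converse question: *when the recursion is slow on some graph, is the recursion to blame, or the graph?* The answer depends on what has to be computed.

- **Exact values.** Let $b$ be the number of *bottlenecks*, the connected unions of the server sets of the classes. The recursion runs in time polynomial in $b$ and in the input size. On every graph, some short integer rates make the answer at least $b$ bits long (Theorem 1). Under the Shub–Smale conjecture, the recursion is also optimal up to a polynomial in its number of arithmetic operations (Theorem 2).
- **Arbitrary precision.** On graphs of bounded clique-width, $p$ bits can be computed in polynomial time even when $b$ is exponential (Theorem 3). On square grids this is NP-hard, even with uniform traffic and three server speeds (Theorem 4).

Hence every minor-closed family of assignment graphs falls into one of three cases (Theorem 5). Our lower bounds are for worst-case rates. They do not exclude fast formulas for symmetric rates, or approximations whose cost is polynomial in the inverse of the error.

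The closest results we know concern other problems. Lawrence [16] showed that the volume of a rational polytope can have exponentially many digits. Kangas et al. [15] count the linear extensions of a partial order both by a recursion with splitting into components and by variable elimination on graphs of bounded treewidth. The additional difficulty here is that the rates can span exponentially many scales and the load can be exponentially close to 1.

Section 2 sets out the model. Exact evaluation is treated in Section 3, tree-like pools in Section 4 and grids in Section 5. Section 6 gives the classification and Section 7 concludes.

## 2 Resource pool

### 2.1 Model

There is a set $\mathcal K$ of $K$ servers and a set $\mathcal I$ of $I$ job classes. Server $k$ has rate $\mu_k$. Class-$i$ jobs have unit mean size, arrive as a Poisson process of rate $\lambda_i$, and can use the servers of a non-empty set $\mathcal K_i$. The *assignment graph* is the bipartite graph with an edge $ik$ whenever $k\in\mathcal K_i$. It has $n=K+I$ vertices, none of them isolated.

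For $S\subset\mathcal K$, the pool *restricted to $S$* consists of the servers of $S$ and the classes with $\mathcal K_i\subset S$. We write
$$
M(S)=\sum_{k\in S}\mu_k,\qquad \Lambda(S)=\sum_{i:\mathcal K_i\subset S}\lambda_i,\qquad \Delta(S)=M(S)-\Lambda(S),
$$
and $M=M(\mathcal K)$. We assume stability, that is, $\Delta(S)>0$ for all $S\ne\emptyset$.

Under balanced fairness, the vector $x$ of the numbers of jobs has stationary distribution $\psi\,\Phi(x)\prod_i\lambda_i^{x_i}$, where $\Phi(0)=1$ and
$$
\Phi(x)=\frac{\sum_{i:x_i>0}\Phi(x-e_i)}{M\big(\bigcup_{i:x_i>0}\mathcal K_i\big)} .
$$

### 2.2 Performance metrics

The constant $\psi$ is the probability that the pool is empty. Let $Z(S)$ be the inverse of this probability for the pool restricted to $S$, and let $Z=Z(\mathcal K)=1/\psi$. Theorem 1 of [4] states that $Z(\emptyset)=1$ and
$$
Z(S)=\frac1{\Delta(S)}\sum_{k\in S}\mu_k\,Z(S\setminus\{k\}). \tag{1}
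$$
Unfolding the recursion gives a sum over the orderings of the servers:
$$
Z=\sum_{(k_1,\dots,k_K)}\ \prod_{j=1}^K\frac{\mu_{k_j}}{\Delta(\{k_j,\dots,k_K\})}. \tag{2}
$$
The mean number of class-$i$ jobs is $L_i=\lambda_i\,\partial_iZ/Z$, where $\partial_i=\partial/\partial\lambda_i$ [4, Proposition 3]. We let $L=\sum_iL_i$. Mean response times follow from Little's law.

We will use the following elementary restatement of (1).

**Proposition 1.** *Let $w_k$, $k\in\mathcal K$, be independent exponential variables with rates $\mu_k$. Then*
$$
Z(S)=\mathbb E\exp\Big(\sum_{i:\mathcal K_i\subset S}\lambda_i\min_{k\in\mathcal K_i}w_k\Big). \tag{3}
$$

*Proof.* The minimum of the $w_k$ over $S$ is exponential with rate $M(S)$. Independently, it is attained at $k$ with probability $\mu_k/M(S)$. Subtracting it from all the variables extracts a factor of mean $M(S)/\Delta(S)$ and cancels the classes that use $k$. The other variables are again independent exponentials with the same rates. So the right-hand side of (3) satisfies (1). ∎

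### 2.3 Computational problems

The metrics $\psi$ and $L_i$ are unchanged when all rates are multiplied by a constant. We therefore take as input an assignment graph and stable positive integer rates, written in binary. In particular, $1\le\Delta(S)\le M$ for all $S\ne\emptyset$.

*Exact evaluation* returns $\psi$, the $L_i$ and $L$ as fractions. *Evaluation to $p$ bits* returns them with relative error at most $2^{-p}$. An algorithm is *polynomial* if its running time is polynomial in $n$, $\log M$ and, in the second case, $p$.

**Proposition 2.** *On any assignment graph:*

*(a) Evaluation to $p$ bits reduces to $I+1$ computations of $Z$ to $O(p+\log M)$ bits, with rates of $O(p+\log M)$ bits.*

*(b) Exact evaluation reduces to evaluation to $O(KM\log M)$ bits. The same holds for $\psi$ alone.*

*Proof.* Differentiating each term of (2) gives
$$
Z/M\le\partial_iZ\le KZ,\qquad 0\le\partial_i^2Z\le K(K+1)Z .
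$$
These bounds persist when $\lambda_i$ decreases. Let $Z_h\le Z$ be the value obtained with $\lambda_i-h$ in place of $\lambda_i$, for $0<h<1$. Then $\lambda_i(1-Z_h/Z)/h$ equals $L_i$ up to a relative error $hK(K+1)M$. Taking $h=2^{-c(p+\lceil\log_2 M\rceil)}$ for a large constant $c$, and rescaling the rates to integers, gives (a).

By (1), $Z\le M^K$. By (2), both $Z$ and $\partial_iZ$ become integers when multiplied by $(M!)^{K+1}$. These integers have $O(KM\log M)$ bits and can be recovered by rounding, which gives (b). ∎

## 3 Exact evaluation

### 3.1 Bottlenecks

A set $S$ of servers is a *bottleneck* if the pool restricted to $S$ has at least one class and a connected assignment graph. We denote the number of bottlenecks by $b$.

Any restricted pool splits into bottlenecks, which we call its components, and servers without a class. By (3), $Z(S)$ is the product of the values of $Z$ on the components of $S$. For a bottleneck $S$, the recursion thus reads
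$$
Z(S)=\frac1{\Delta(S)}\sum_{k\in S}\mu_k\prod_{S'\text{ component of }S\setminus\{k\}}Z(S'). \tag{4}
$$
This is how (1) is applied to line pools in [4]. We first show that none of the denominators in (4) cancels.

**Proposition 3.** *As a function of the rates,*
$$
\psi=\frac{\prod_{S\text{ bottleneck}}\Delta(S)}{P(\mu,\lambda)}, \tag{5}
$$
*where $P$ is a homogeneous integer polynomial of degree $b$, and $|P|\le K!\,(\sum_k|\mu_k|+\sum_i|\lambda_i|)^b$. For each bottleneck $S$, there is a point where $\Lambda(S)=M(S)>0$ and $P\neq0$. In particular, (5) is in lowest terms.*

*Proof.* Unfolding (4) expresses $Z$ as a sum of at most $K!$ products of factors $\mu_k/\Delta(S)$. No bottleneck occurs twice in the same product, because components are disjoint and smaller than the set they come from. Multiplying by $\prod_S\Delta(S)$ gives $P$, its degree and its bound.

Fix a bottleneck $S$ and call a class inner if $\mathcal K_i\subset S$. Set $\lambda_i=|\mathcal K_i|$ for inner classes and $\lambda_i=0$ for the others. For $k\in S$, let $\mu_k$ be the number of inner classes that use $k$, and let $\mu_k=1$ for $k\notin S$. For every $S'$,
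$$
\Delta(S')=|S'\setminus S|+\sum_{i\text{ inner},\ \mathcal K_i\not\subset S'}|\mathcal K_i\cap S'| .
$$
By connectivity, this vanishes only for $S'=\emptyset$ and $S'=S$.

Now multiply the arrival rates by $\rho<1$. The pool becomes stable, and $Z=Z(S)\ge M(S)/\Delta(S)$ by (1) and (3). Hence $P\ge M(S)\prod_{S'\ne S}\Delta(S')$, where the product is over the other bottlenecks. This lower bound has a positive limit as $\rho\to1$. ∎

### 3.2 Optimality of the recursion

Proposition 3 does not exclude cancellations once numbers are substituted for the rates. The next result shows that they cannot always occur.

**Theorem 1.** *Consider any assignment graph with $b$ bottlenecks.*

*(a) Recursion (4) computes $\psi$ in $O(b(K^2+I))$ arithmetic operations. It performs exact evaluation in time polynomial in $b$, $n$ and $\log M$.*

*(b) There are positive integer rates of $O(\log(nb))$ bits, with $\Lambda(S)\le M(S)/2$ for all $S$, such that the numerator of $\psi$ and the denominator of $L$, in lowest terms, both exceed $2^b$.*

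*Consequently, exact evaluation is polynomial on a family of assignment graphs if and only if $b$ is polynomially bounded in $n$ on this family.*

*Proof.* (a) We store each value $Z(S)$ once it is computed. Only bottlenecks are visited, and each costs $O(K^2+I)$ operations. By Proposition 3 applied to the restricted pools, each value has $O(K\log K+b\log M)$ bits. The derivatives $\partial_iZ(S)$ follow by differentiating (4). They are at most $KM^K$ and their denominators divide $\prod_{S'}\Delta(S')^2$, so their lengths are also polynomial.

(b) We look for rates of the form $\mu=t\,m$, where $t$ is an integer and the vectors $m$ and $\lambda$ are fixed first. Let $m(S)=\sum_{k\in S}m_k$, and consider the following polynomial in $(m,\lambda)$:
$$
R=\prod_S m(S)\,\Lambda(S)\,P\big(\Lambda(S)\,m,\ m(S)\,\lambda\big)\ \prod_{\{S,S'\}}\big(\Lambda(S)m(S')-\Lambda(S')m(S)\big).
$$
The products run over the bottlenecks and over the pairs of distinct bottlenecks.

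No factor is the zero polynomial. For those involving $P$, evaluate at the point of Proposition 3 and use homogeneity. For a pair, if $k\in S'\setminus S$, then the coefficient of $m_k$ is $\Lambda(S)$. Since $R$ has degree at most $4b^2$, it is non-zero at some point of $\{1,\dots,4b^2+1\}^n$. We fix such a point. Then $R$ is a non-zero integer, and $\ln|R|\le(nb)^{O(1)}$ by Proposition 3.

Let $Y=(nb)^c$, where $c$ is a large absolute constant. Call a prime $q$ *good* if $Y<q\le Y^2$ and $q\nmid R$. Mertens' estimate $\sum_{q\le y}(\ln q)/q=\ln y+O(1)$ gives
$$
\sum_{q\text{ good}}\frac{\ln q}q\ \ge\ \ln Y-O(1)-\frac{\ln|R|}Y\ \ge\ 2 .
$$

For a good prime $q$, each of the $b$ congruences $t\,m(S)\equiv\Lambda(S)\pmod q$ has one solution modulo $q$, and these solutions are distinct. Suppose that $t$ solves the congruence of $S$. Then $q$ divides $\Delta(S)$, and it divides $\Delta(S')$ for no other bottleneck. Moreover,
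$$
m(S)^b\,P(tm,\lambda)\equiv P\big(\Lambda(S)\,m,\ m(S)\,\lambda\big)\not\equiv0\pmod q .
$$
So $q$ divides the numerator of $\psi$ in lowest terms. It also divides the denominator of
$$
L=\sum_{S'\text{ bottleneck}}\frac{\Lambda(S')}{\Delta(S')}+\frac{\sum_i\lambda_i\partial_iP}{P},
$$
because exactly one term has $q$ in its reduced denominator.

Draw $t$ uniformly from $\{Y^2+1,\dots,2Y^2\}$. For each good $q$, it solves one of the $b$ congruences with probability at least $b/(2q)$. The logarithm of the product of the good primes for which this happens therefore has mean at least $b$. For some $t$, this product is at least $e^b$. For $c$ large we also have $t\ge2\sum_i\lambda_i$, which gives the condition on the load.

Finally, $b\le2^K$, so these inputs have length polynomial in $n$, while writing the output takes at least $b$ steps. ∎

### 3.3 Number of operations

The complexities in [4] count arithmetic operations, and a few operations can produce very long numbers. In this model we obtain a conditional lower bound.

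The $\tau$-conjecture of Shub and Smale [21] asserts that there is a constant $c$ such that every non-zero polynomial in one variable $y$, computed from $1$ and $y$ by $\tau$ additions, subtractions and multiplications, has at most $(1+\tau)^c$ integer roots.

**Theorem 2.** *Assume the $\tau$-conjecture. If the rational function $\psi$ of an assignment graph is computed from the rates and the constant $1$ by a sequence of $\ell$ operations $+,-,\times,\div$, then $b\le(n+\ell)^{C}$, where $C$ is an absolute constant.*

*Proof.* Carrying numerators and denominators separately, we get $\psi=U/V$, where the non-zero polynomials $U$ and $V$ are computed in at most $4\ell$ operations without division. By Proposition 3, $\Delta(S)$ divides $U$ for every bottleneck $S$. The degree of $U$ is at most $2^{4\ell}$, and the absolute values of its coefficients sum to at most $2^{2^{4\ell}}$.

Choose a server $k$ that lies in at least $b/K$ bottlenecks, and let $f=4\ell+1$. Replace the variables other than $\mu_k$ by
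$$
a_1=2^{2^f},\qquad a_{j+1}=a_j^{2^f}\quad(1\le j\le n-2).
$$
Repeated squaring produces these numbers in at most $fn+1$ operations.

Distinct monomials of degree less than $2^f$ in the replaced variables become distinct powers of $a_1$, and $a_1$ exceeds the sum of the absolute values of the coefficients. So $U$ becomes a non-zero polynomial in $\mu_k$. It vanishes at the integer $\Lambda(S)-M(S\setminus\{k\})$ for each bottleneck $S\ni k$. These integers are distinct, since the difference of two of them is a non-empty signed sum of distinct powers of 2. Hence $b/K\le(2+4\ell+fn)^c$. ∎

### 3.4 Branching

We now identify what makes $b$ large. The *star with $s$ leaves* has servers $0,\dots,s$ and classes $1,\dots,s$, with $\mathcal K_j=\{0,j\}$. It has $2^s-1$ bottlenecks. For $s=2$, it is the M model used as a toy example in [4].

The *branching number* of an assignment graph is the largest $s$ for which there exist

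- a set $S$ that is a bottleneck or a single server,
- classes $i_1,\dots,i_s$, each of which uses some server of $S$, and
- servers $k_1,\dots,k_s$ outside $S$, such that $i_j$ uses $k_l$ if and only if $j=l$.

**Proposition 4.** *If the branching number is $s$, then $2^s-1\le b\le K^{s+1}$.*

*Proof.* For non-empty $J\subset\{1,\dots,s\}$, the set $S\cup\bigcup_{j\in J}\mathcal K_{i_j}$ is a bottleneck. It contains $k_j$ exactly when $j\in J$, which gives the lower bound.

The upper bound uses a standard argument on induced matchings, as in [2]. Let $S$ be a bottleneck, and call a class outgoing if it uses servers both inside and outside $S$. Take an inclusion-minimal set $U\subset\mathcal K\setminus S$ that meets every outgoing class. Each server of $U$ is the only server of $U$ used by some outgoing class, so $|U|\le s$. Since $S$ is a component of $\mathcal K\setminus U$, it is determined by $U$ and by one of its own servers. There are at most $K^{s+1}$ such choices. ∎

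**Known structures.** The branching number is at most 1 exactly for nested pools, in which any two sets $\mathcal K_i$ are disjoint or comparable. It is at most 2 for line and ring pools. Indeed, among three servers outside an arc $S$, an arc that meets $S$ and contains the middle one also contains another.

**Stars as obstructions.** Suppose that a family is closed under deleting a class, deleting a server from all sets $\mathcal K_i$, and merging the servers of a class into one. Isolated vertices are discarded. These operations turn a graph with branching number $s$ into the star with $s$ leaves. By Theorem 1 and Proposition 4, *exact evaluation is polynomial on such a family if and only if the family omits some star.*

### 3.5 Toy example

For the star, conditioning on $w_0$ in (3) gives
$$
Z=\int_0^\infty\mu_0e^{-\mu_0w}\prod_{j=1}^s\frac{\mu_j-\lambda_je^{-(\mu_j-\lambda_j)w}}{\mu_j-\lambda_j}\,dw
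$$
when $\mu_j\ne\lambda_j$ for all $j$. Expanding the product yields $2^s$ fractions, and Theorem 1 shows that their sum can be exponentially long. Yet the integral is one-dimensional, which suggests that its leading digits are easy to obtain. The next section proves this for a much larger family.

## 4 Tree-like assignment

### 4.1 Layouts

A *layout* is a rooted binary tree whose leaves are the $n$ vertices of the assignment graph. Let $V_u$ be the set of leaves below a node $u$. Two vertices of $V_u$ have the same *type at $u$* if they are both servers or both classes, and have the same neighbors outside $V_u$. The *width* of the layout is the largest number of types at a node. Apart from the distinction between servers and classes, this is the notion behind module-width [18].

**Hierarchies.** Place the servers on the nodes of a rooted tree, and let each class use the path from some node to the root, as in a hierarchy of caches. At each node, join the subtrees one at a time, then add the classes that start there, and finally the server. This layout has width 2. Stars are a special case.

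**Trees.** If the assignment graph is itself a tree, joining the subtrees of each vertex and then adding this vertex gives width at most 3.

**Bounded clique-width.** A clique-width expression with $c$ labels is a layout of width at most $2c$, since vertices with the same label have the same neighbors outside the subexpression. For graphs of bounded clique-width, an expression with a bounded number of labels can be found in polynomial time [17]. Graphs of bounded treewidth have bounded clique-width [7].

**Theorem 3.** *Given a layout of width $\omega$ and any stable integer rates, evaluation to $p$ bits can be performed deterministically in time $(n+p+\log M)^{O(\omega)}$. In particular, it is polynomial on every family of bounded clique-width.*

By Proposition 2(a), it suffices to approximate $Z$. We write $Z$ as an integral of decaying exponentials (§4.2), compute it along the layout (§4.3), and bound the error and the cost (§4.4).

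### 4.2 Local form of the integral

We first choose numbers $r_{ik}\ge0$ on the edges such that
$$
\varepsilon_i:=\sum_kr_{ik}-\lambda_i=\frac1n,\qquad \varepsilon_k:=\mu_k-\sum_ir_{ik}\ge\frac1n .
$$
This is a transportation problem with demands $\lambda_i+1/n$ and supplies $\mu_k-1/n$. Hall's condition holds because $\Delta(S)\ge1$ for all $S\neq\emptyset$. A maximum flow provides a solution in multiples of $1/n$.

Give each vertex $v$ a coordinate $z_v\ge0$. Its reference measure is $\nu_k=\mu_k\,dz_k$ for a server, and $\nu_i=\delta_0+\lambda_i\,dz_i$ for a class, where $\delta_0$ is a unit mass at 0. Let $\nu$ be the product measure. Call $z$ *admissible* if $z_i\le z_k$ on every edge, and set
$$
E(z)=\sum_v\varepsilon_vz_v+\sum_{ik}r_{ik}(z_k-z_i)=\sum_k\mu_kz_k-\sum_i\lambda_iz_i .
$$
Since $\int_{[0,w]}e^{\lambda_iz_i}\,d\nu_i=e^{\lambda_iw}$, formula (3) becomes
$$
Z=\int_{\text{admissible}}e^{-E}\,d\nu. \tag{6}
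$$

The *value* of a type is the minimum of its coordinates if it consists of servers, and their maximum if it consists of classes. For $v\in V_u$, let $z_v^u$ be the value of its type at $u$. Define
$$
E_u=\sum_{v\in V_u}\varepsilon_vz_v+\sum_{ik\text{ inside }V_u}r_{ik}(z_k-z_i)+\sum_{e\text{ leaving }V_u}r_e\,\big|z_{v(e)}-z^u_{v(e)}\big|,
$$
where $v(e)$ is the endpoint of $e$ in $V_u$. Restrict the measure $e^{-E_u}\prod_{v\in V_u}d\nu_v$ by the constraints of the edges inside $V_u$, and let $F_u$ be its image under the map that returns the values of the types. At the root, $E_u=E$, so $F_u$ has total mass $Z$.

Almost everywhere, the positive values of disjoint types are distinct. We list them in increasing order, omitting class types of value 0. The *gaps* are the differences between consecutive values, starting from 0.

**Proposition 5.** *Let $u$ have children $u'$ and $u''$, and fix the joint ordered list of their types. This list determines whether the constraints between $V_{u'}$ and $V_{u''}$ hold, and which values are values of types at $u$. When the constraints hold, $E_u-E_{u'}-E_{u''}$ is a linear combination of the gaps with coefficients in $[0,M]$.*

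*Proof.* Between a class type of one child and a server type of the other, either all edges are present or none is. In the first case, the constraints say that the first value is at most the second. Each type at $u$ is a union of types of the children, so its value is the smallest or the largest of their values.

Let $\hat z_v$ be the value of the type of $v$ in the child that contains it. It lies between $z_v$ and $z_v^u$. Therefore
$$
E_u-E_{u'}-E_{u''}=\sum_{ik\text{ between }V_{u'},V_{u''}}r_{ik}(\hat z_k-\hat z_i)+\sum_{e\text{ leaving }V_u}r_e\,\big|\hat z_{v(e)}-z^u_{v(e)}\big| .
$$
Each difference is a sum of consecutive gaps, and $\sum_er_e\le M$. ∎

In particular, $0\le E_u\le E$ for admissible $z$.

### 4.3 Algorithm

A *term* is an ordered list of types together with a measure
$$
\prod_jg_j^{d_j}e^{-c_jg_j}\,dg_j
$$
on its gaps. We call the $c_j$ its *rates* and $\sum_jd_j$ its *degree*. We represent $F_u$ as a combination of terms with non-negative coefficients.

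At a leaf, a server gives $\mu_ke^{-\varepsilon_kg}dg$. A class gives the empty list with coefficient 1, plus $\lambda_ie^{-\varepsilon_ig}dg$.

To limit the number of terms, we keep the rates on the geometric scale
$$
\Gamma=\{(1+\eta)^j/n:\ j\ge0\},\qquad\eta=\frac1{8n}.
$$
For $c\ge1/n$, let $\bar c$ be the smallest element of $\Gamma$ that is at least $c$. Thus $\bar c\le(1+\eta)c$. Each internal node $u$ is processed in three steps.

1. **Interleave.** Take a term from each child, and an interleaving of the two lists that satisfies the new constraints. Each old gap is a sum of new gaps, and this change of variables has Jacobian 1. Expand the powers and multiply by $e^{-(E_u-E_{u'}-E_{u''})}$. By Proposition 5, the result is a combination of terms. All rates are at least $1/n$, since each new gap lies within an old one.

2. **Round.** For each gap, apply the identity behind uniformization [14]:
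$$
e^{-cg}=\sum_{j\ge0}\frac{(\bar c-c)^j}{j!}\,g^je^{-\bar cg}.
$$

3. **Forget.** Remove, one at a time, the values that are not values of types at $u$. If the value is the last of the list, integrate its gap, which gives a factor $d!/c^{d+1}$. Otherwise two gaps $g$ and $g'$, with parameters $(c,d)$ and $(c',d')$, *merge* into $h=g+g'$. Put $g=\theta h$ and $a=\theta c+(1-\theta)c'$, so that $cg+c'g'=ah$. Rounding $a$ as in Step 2, we obtain the measure
$$
\sum_{\gamma\in\Gamma}\sum_{j\ge0}\left(\int_{\{\theta\in[0,1]:\ \bar a=\gamma\}}\theta^d(1-\theta)^{d'}\frac{(\gamma-a)^j}{j!}\,d\theta\right)h^{d+d'+1+j}e^{-\gamma h}\,dh .
$$
Each coefficient is the integral of a rational polynomial over an interval with rational endpoints.

At the root, we integrate the remaining gaps and add the results.

All these steps are exact. The only approximation is that **every term of degree greater than $D=p+2n$ is dropped**. We denote the output by $\tilde Z$.

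### 4.4 Error and cost

*Proof of Theorem 3.* We follow one admissible configuration $z$ through the algorithm, attaching a random term to it at each stage. In Step 1, we choose a monomial of the expansion with probability proportional to its value at $z$. In Step 2, we choose each index $j$ from the Poisson distribution of mean $(\bar c-c)g$. In a merge, we choose $j$ from the Poisson distribution of mean $(\bar a-a)h$.

These probabilities are the shares of the summands in the identities of §4.3. The choices below $u$ depend only on the coordinates in $V_u$, and are made independently in disjoint subtrees. By induction, each term computed at $u$, multiplied by its coefficient, is the part of $F_u$ on which this term is chosen and the degree has not exceeded $D$ below $u$. Hence
$$
Z-\tilde Z=\int_{\text{admissible}}\mathbb P(\text{the degree exceeds }D\text{ at some stage}\mid z)\,e^{-E}\,d\nu. \tag{7}
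$$

Given $z$, the rates are not random, so the Poisson variables are independent. There are $n-1$ executions of Step 2. There are at most $n$ merges, since each coordinate is forgotten at most once. This makes at most $2n$ rounding stages.

Consider the quantity $A=\sum_jc_jg_j$ of the current term. It evolves as follows:

- At a leaf, $A=E_u$.
- Step 1 adds the quantities of the two children and $E_u-E_{u'}-E_{u''}$.
- Integrating a gap decreases $A$, and a merge preserves $A$ before its rounding.
- A rounding stage multiplies $A$ by at most $1+\eta$. The increase of $A$ is the total mean of the Poisson variables drawn at this stage.

It follows that $A\le(1+\eta)^{2n}E(z)$ throughout. The sum $N$ of all the Poisson variables is therefore Poisson with mean at most
$$
2n\eta(1+\eta)^{2n}E(z)\le\tfrac14e^{1/4}E(z)\le\tfrac12E(z).
$$
Step 1 adds the degrees of the two children. Otherwise the degree grows only by the Poisson variables and by 1 at each merge, so it never exceeds $n+N$. The probability in (7) is thus at most
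$$
2^{n-D}\,\mathbb E[2^N\mid z]\le2^{n-D}e^{E(z)/2}.
$$
The admissible set is a cone, $E$ is linear, and at most $n$ coordinates are non-zero. Scaling $z$ by a factor 2 in (6) gives $\int_{\text{admissible}} e^{-E/2}d\nu\le2^nZ$. We conclude that
$$
0\le Z-\tilde Z\le2^{2n-D}Z=2^{-p}Z .
$$

It remains to bound the cost. Each leaf and each internal node contributes at most $M$ to a rate, so all rates are at most $(1+\eta)^{2n}\,2nM\le3nM$. Only $O(n\log(nM))$ elements of $\Gamma$ are used, and each has polynomial length. A list has at most $2\omega$ entries, and degrees are at most $D$. So there are $(n+p+\log M)^{O(\omega)}$ terms.

Each step acts on the coefficients linearly or bilinearly, through rational multipliers whose number and computation time obey the same bound. Each coefficient is a sum of products of $O(n)$ multipliers. Over a common denominator, it therefore has $(n+p+\log M)^{O(\omega)}$ bits. ∎

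**Heavy traffic.** No margin of stability is needed. With integer rates, every restricted pool has load at most $1-1/M$, and the cost depends on $M$ only through $\log M$.

**Small rates.** By Proposition 2(b), exact evaluation takes time $(n+M)^{O(\omega)}$. On graphs of bounded width, the exponentially long answers of Theorem 1 thus require exponentially large rates.

## 5 Grid assignment

In a *grid pool*, the servers are the $K$ vertices of a square grid, and there is one class for each pair of adjacent servers. This is the simplest case of the grid with rectangular classes mentioned in [4].

Taking for $S$ the first column and every second row shows that the branching number is $\Omega(K)$, so $b=2^{\Omega(K)}$. Scanning the grid row by row gives a layout of width $O(\sqrt K)$. Theorem 3 therefore computes $p$ bits in time $(K+p+\log M)^{O(\sqrt K)}$. We now show that this cannot be made polynomial unless P = NP.

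**Theorem 4.** *Computing $\psi$ to $p$ bits on grid pools, with $p$ given in unary, is NP-hard under polynomial-time Turing reductions. This holds even if all classes have the same arrival rate, there are at most three distinct service rates, all rates are integers bounded by a polynomial in $K$, and $\Lambda(S)\le M(S)/2$ for all $S$.*

*Proof.* Given a square grid and $J\ge2$ vertices called terminals, it is NP-hard to compute the least number $m^*$ of edges of a tree containing all the terminals. This is the rectilinear Steiner tree problem, which is NP-hard with polynomially bounded integer coordinates [12] and has an optimal solution on the grid [13].

Choose one terminal as the root and give it rate $y\ge1$. Give rate $K$ to the other terminals and rate 1 to the remaining servers. All classes have rate $\lambda\le1/4$. A set $S$ contains at most $2|S|$ edges, so $\Lambda(S)\le M(S)/2$. By (3),
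$$
Z=\sum_{m\ge0}f_m(y)\lambda^m,\qquad f_m(y)=\frac1{m!}\sum_{e_1,\dots,e_m}\mathbb E\prod_{j=1}^m\min_{k\in e_j}w_k ,
$$
where the $e_j$ range over the edges of the grid. We claim that *$m^*$ is the least $m$ for which the rational function $f_m$ has a pole in $(-\infty,-(J-1)K]$.*

**Sequences that miss a terminal.** Fix $e_1,\dots,e_m$, and let $S$ be the set of servers that these edges connect to the root, including the root itself. The other components contribute a factor that does not depend on $y$.

Condition on the order of the $w_k$, $k\in S$. The probability of an order is a product of factors $\mu_k/M(S')$ with $S'\subset S$, and the successive differences are independent exponentials with rates $M(S')$. So the expectation is a rational function of $y$ whose poles are zeros of some $M(S')$, with $S'\subset S$.

If $S$ misses a terminal, its servers other than the root have total rate at most $(J-2)K+K-J<(J-1)K$. There is then no pole in the given range. This covers all sequences when $m<m^*$. When $m=m^*$, it covers all sequences except those that list the edges of an optimal tree.

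**Optimal trees.** For such a tree, condition on the variable $w$ of the root. Integrate the other variables from the leaves upward, using
$$
\int_0^\infty\mu e^{-\mu v}\,e^{-av}\min(v,w)\,dv=\frac{\mu}{(\mu+a)^2}\big(1-e^{-(\mu+a)w}\big).
$$
By induction, the result is a finite sum $\sum_{a\ge0}c_ae^{-aw}$. Its largest exponent is the total rate of the servers of the tree other than the root, namely
$$
a^*=(J-1)K+m^*+1-J .
$$
The coefficient $c_{a^*}$ is a product of one negative factor per edge, so it has the sign of $(-1)^{m^*}$.

Integrating over $w$ gives $\sum_ac_a\,y/(y+a)$, whose residue at $-a^*$ is $-a^*c_{a^*}$. Both $a^*$ and the sign of this residue are the same for all optimal trees. The residues cannot cancel, and the claim follows.

**Interpolation.** It remains to compute $f_0,\dots,f_{K-1}$ from values of $\psi$. Let
$$
Q(y,\lambda)=\prod(\alpha y+\beta-\gamma\lambda)^K,
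$$
where the product runs over the integers $\alpha\in\{0,1\}$, $0\le\beta\le K^2$ and $0\le\gamma\le2K$ with $(\alpha,\beta)\neq(0,0)$. Its degree is $N=O(K^4)$. Each $\Delta(S)$ is one of these linear forms. By (2), $QZ$ is therefore a polynomial of degree at most $N$.

We interpolate it from the points $y=j$, $\lambda=l/(4N+4)$, for $1\le j,l\le N+1$. After multiplication by $4N+4$, the rates satisfy the restrictions of the theorem. By Proposition 2(b), polynomially many bits of $\psi$ give its exact value at each point.

Since $Q(y,0)$ is not the zero polynomial, division of power series in $\lambda$ yields $f_0,\dots,f_{K-1}$ in polynomial time. Their poles are integers in $[-K^2,0]$, which can be tested one by one. ∎

## 6 Classification

A family of graphs is *minor-closed* if it is closed under deleting vertices, deleting edges and contracting edges. Forests, series-parallel graphs and planar graphs are examples. For such families, the previous results leave no gap. As before, "star" refers to the assignment graph of the pool defined in §3.4.

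**Theorem 5.** *Let $\mathcal G$ be a minor-closed family, and consider the pools whose assignment graph belongs to $\mathcal G$, with arbitrary stable integer rates. Exactly one of the following cases applies.*

1. *$\mathcal G$ omits some star. Then exact evaluation is polynomial, by recursion (4).*
2. *$\mathcal G$ contains all stars but omits some planar graph. Then exact evaluation takes time $2^{\Omega(n)}$ in the worst case, while evaluation to $p$ bits is polynomial.*
3. *$\mathcal G$ contains all planar graphs. Then exact evaluation takes time $2^{\Omega(n)}$ in the worst case, and evaluation to $p$ bits is NP-hard.*

*Proof.* A graph with branching number $s$ has the star with $s$ leaves as a minor: contract the pool restricted to $S$ into one vertex, and keep the classes $i_j$ and the servers $k_j$. In case 1 the branching number is thus bounded, and Proposition 4 and Theorem 1(a) apply.

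In cases 2 and 3, the lower bound is Theorem 1(b) for stars, which have $n=2s+1$ and $b=2^s-1$.

A minor-closed family that omits a planar graph has bounded treewidth [19], hence bounded clique-width [7]. So Theorem 3 applies in case 2. The assignment graph of a grid pool is planar, so Theorem 4 applies in case 3. ∎

Table 1 summarizes the results, including those for families that are not minor-closed.

| Assignment graphs | Exact evaluation | Evaluation to $p$ bits |
|---|---|---|
| Bounded branching number (nested, line, ring) | Polynomial | Polynomial |
| Bounded clique-width, containing all stars (trees, hierarchies) | Exponential | Polynomial |
| Square grids | Exponential | NP-hard; time $(K+p+\log M)^{O(\sqrt K)}$ |

*Table 1: Worst-case complexity for arbitrary stable integer rates.*

## 7 Conclusion

For exact evaluation with arbitrary rates, the recursion of [4] cannot be improved by more than a polynomial on any assignment graph. Its cost is governed by the number of bottlenecks, all of which appear in the answer. When significant digits are enough, pools of bounded clique-width also become tractable, at every stable load. Grids do not, unless P = NP.

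Two questions remain open. The first is to characterize the families on which evaluation to $p$ bits is polynomial without assuming closure under minors. This would require a structure that covers both line pools and hierarchies. The second concerns rates with partial symmetry, such as uniform random assignment over servers of arbitrary speeds, to which our lower bounds do not directly apply.
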